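\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cov}{\operatorname{cov}_T}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bm}{\bar m}

\begin{document}

\begin{center}
{\large\bf The single-neuron autocorrelation determines the intrinsic
population fluctuations of large, dense, balanced binary networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Averaged correlations in recurrent networks are usually computed from a linear
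equation whose source is the variance of the single neurons. Here we derive
them rigorously from the microscopic dynamics. We treat binary neurons with a
hard threshold, coupled without delay through a frozen dense random graph with
weights of order $N^{-1/2}$, and started at a stable balanced working point.
The population size $N$ tends to infinity first, the observation time second.
We prove that (1) the population activities obey a closed equation whose noise
converges to independent Gaussian processes with the single-neuron
autocovariance, and (2) the mean input has variance of order $N^{-1/2}$, with a
source given by the rate $\nu$ at which neurons change their state, and not by
twice their variance $a$. (3) Every recurrent population has
$0.47<\nu/2a<1$. For invertible mean connectivity and constant drive, the
linear theory therefore overestimates the population variances, which are of
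order $N^{-3/2}$, by a factor that persists in the limit. The factor is
$\sqrt{\pi/(4-\pi)}\approx1.91$ in a half-active inhibitory network with fixed
in-degree. (4) If excitatory and inhibitory cells receive statistically
identical, inhibition-dominated input, then $c_{EE}>c_{EI}>c_{II}$ at order
$1/N$, with exactly the differences predicted by Helias, Tetzlaff and Diesmann,
and the network does not track its external input.

\section*{Author summary}

A recurrent network makes its own noise, because each neuron switches on and
off irregularly. Inhibitory feedback removes much of this noise from the summed
activity, and what is left shapes the correlations between cells. The usual
calculation lets a neuron forget its past at each update. In a network with
fixed wiring, however, the input changes gradually, so a neuron tends to repeat
its last decision. We solve a standard model, in the limit of many densely
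connected neurons, with this memory included. Combinations of activities that
escape the feedback have the variance that was predicted. Combinations under
feedback control are quieter, because the feedback only has to correct actual
changes of state.

\section{Introduction}

Cortical neurons share many afferents and yet are often only weakly correlated.
Networks of binary neurons have been a main tool for understanding why.
Ginzburg and Sompolinsky \cite{GS} obtained linear equations for the pairwise
covariances. Renart et al.\ \cite{Ren} applied such equations to dense networks
in the balanced state \cite{vVS}, and related the smallness of correlations to
fast tracking of the external input. Tetzlaff et al.\ \cite{Tet} attributed it
to negative feedback.

Helias, Tetzlaff and Diesmann \cite{HTD} compared the two explanations by
splitting the correlations into an external and an intrinsic part. Let $r$ be
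the covariance matrix of the population activities, $\hat w$ the effective
coupling, of order $\sqrt N$, and $a$ the single-neuron variances. Their
analysis rests on the equation
\begin{equation}\label{lin}
(1-\hat w)\,r+r\,(1-\hat w)^{\mathsf T}=\frac2N\diag(a).
\end{equation}
For invertible mean connectivity they found an intrinsic part of order
$N^{-3/2}$, which nevertheless dominates at realistic network sizes. For
identical input to excitatory and inhibitory cells they found an intrinsic part
of order $1/N$, with $c_{EE}>c_{EI}>c_{II}$. Equations of this type also
underlie later work \cite{Gry,Alb,Dar}. To obtain \eqref{lin} one truncates a
hierarchy of moments and replaces individual covariances by population
averages. Neither step comes with an error estimate.

More refined theories exist at the level of rigor customary in physics. Dahmen
et al.\ \cite{Dah} derived a modified Lyapunov equation for individual pairs.
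Clark \cite{Cla} and Wakhloo and Mizera \cite{WM} used cavity and diagrammatic
expansions to represent nonlinear networks as linear ones with colored noise.
The ansatz that each cell injects noise with its own autocorrelation is older
\cite{Lin,Tro,Tet}. The mathematical literature contains laws of large numbers
for dynamics with centered random couplings \cite{BAG,Gru,Dan} and for balanced
networks without a frozen random graph \cite{MV,QT}. It also contains
covariance asymptotics for linear networks with weights of order $1/N$
\cite{Coe}. We know of no theorem that identifies the intrinsic fluctuations in
the model of \cite{Ren,HTD}, where frozen disorder, a discontinuous gain
function and diverging feedback occur together.

Here we prove such a theorem for both random graphs used in \cite{HTD}. We
assume that the network starts at a stable balanced working point, and we
measure covariances as time averages in a single run, letting $N\to\infty$
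before the duration grows. Theorem~\ref{T1} is a functional central limit
theorem for the noise that the populations generate. Theorem~\ref{T2} gives the
law of the residual input fluctuations. They show that \eqref{lin} is partly
exact and partly wrong at leading order. For modes under feedback control, the
source $2a$ must be replaced by the flip rate, which is strictly smaller
(Theorem~\ref{T3}). For the mode that escapes the feedback when the inputs are
identical, the variance predicted by \eqref{lin} is exact (Theorem~\ref{T4}).

The obstacle is that the state of the network depends on the graph that acts on
it. A hard threshold offers no Lipschitz bound with which to control this
dependence, and errors of order $N^{-1/2}$ per neuron cannot be neglected. In
\textbf{``Methods''} we first prove a law of large numbers. We then uncover the
graph gradually as the neurons are updated, which expresses the fluctuations as
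a sum of martingale increments evaluated at a future state. The main step
removes this dependence on the future, by approximating that state through
random samples of increasing size. In \textbf{``Results''} we deduce the four
theorems, and in \textbf{``Discussion''} we interpret them and state their
limitations.

\section{Methods}

\subsection{Networks of binary neurons}

There are finitely many local populations $\alpha$ and one external population
$X$, each of $N$ neurons with states $n_i\in\{0,1\}$. Sums over $\beta$ include
$X$. Fix $p\in(0,1)$ and real numbers $J_{\alpha\beta}$. The adjacency matrix
$\omega$ has one row for each local neuron and is drawn once, in one of two
ways. In the \emph{Erd\H os--R\'enyi} graph ($\iota=0$) the entries are
independent Bernoulli$(p)$ variables. For \emph{fixed in-degree} ($\iota=1$),
$pN$ is an integer and each local neuron independently picks $pN$ distinct
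afferents uniformly from each population. Self-connections are allowed. For
$i\in\alpha$ let
\[
h_i(n)=\frac1{\sqrt N}\sum_\beta J_{\alpha\beta}\sum_{j\in\beta}\omega_{ij}n_j
-\theta_\alpha,\qquad F_i(n)=1\{h_i(n)\ge0\}.
\]
Each neuron is updated at the points of its own Poisson clock of rate one. A
local neuron then takes the value $F_i(n)$. An external neuron takes the value
of an independent coin with mean $\bm_X$. The thresholds may depend on $N$ and
so include any constant input. By \emph{constant drive} we mean that all
$J_{\alpha X}$ vanish.

For deterministic states $n,n'$ put $m_\beta(n)=N^{-1}\sum_{j\in\beta}n_j$ and
\begin{align*}
\mu_\alpha(n)&=\sqrt N\,p\sum_\beta J_{\alpha\beta}m_\beta(n)-\theta_\alpha,\\
Q_\alpha(n,n')&=p(1-p)\sum_\beta J_{\alpha\beta}^2
\Big(\frac1N\sum_{j\in\beta}n_jn'_j-\iota\,m_\beta(n)m_\beta(n')\Big),
\qquad\sigma_\alpha^2(n)=Q_\alpha(n,n).
\end{align*}
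The \emph{gain} $G_\alpha(n)=\PP(F_i(n)=1)$ is an average over the graph and
depends on $n$ only through $m(n)$. We set $G_X=\bm_X$. A hypergeometric
variable is a sum of independent Bernoulli variables \cite{VM}. For both
graphs, the Berry--Esseen theorem therefore gives
\begin{equation}\label{BE}
G_\alpha(n)=\Phi\big(\mu_\alpha(n)/\sigma_\alpha(n)\big)+O(N^{-1/2})
\end{equation}
as long as $\sigma_\alpha(n)$ is bounded below. Here $\Phi$ is the standard
normal distribution function.

A working point is a vector of activities $\bm_\beta\in(0,1)$. We define
\[
v_\beta=\bm_\beta(1-\bm_\beta),\quad
\bar\sigma_\alpha^2=p(1-p)\sum_\beta J_{\alpha\beta}^2(\bm_\beta-\iota\bm_\beta^2),
\quad z_\alpha=\Phi^{-1}(\bm_\alpha),\quad
S_\alpha=\frac{\Phi'(z_\alpha)}{\bar\sigma_\alpha},
\]
where $S_\alpha$ is the susceptibility. The following assumptions hold
throughout.

\begin{itemize}
\item[(A1)] The local populations are grouped into \emph{classes}, possibly
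singletons. Populations in one class have the same $J_{\alpha\cdot}$,
$\theta_\alpha$ and $\bm_\alpha$. We regard $J$ as a matrix with one row per
class and $\mu$ as a vector with one entry per class.
\item[(A2)] All $\bar\sigma_\alpha$ are positive, and all eigenvalues of the
matrix $W_{\mathfrak{ab}}=p\sum_{\beta\in\mathfrak b}J_{\mathfrak a\beta}S_\beta$,
indexed by classes, have negative real part.
\item[(A3)] The initial state is deterministic, with
$m(n(0))=\bm+O(N^{-1/2})$ and
$\mu_\alpha(n(0))=\bar\sigma_\alpha z_\alpha+O(N^{-1/2})$.
\end{itemize}
By (A2), the matrix $(\sum_{\beta\in\mathfrak b}J_{\mathfrak a\beta})$ is
invertible. States as in (A3) thus exist exactly when the balance condition
$\sqrt Np\sum_\beta J_{\alpha\beta}\bm_\beta-\theta_\alpha=O(1)$ holds.

We write $m(t)=m(n(t))$ and $\mu(t)=\mu(n(t))$. Covariances are measured in one
run of one network:
\begin{gather*}
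\cov(f,f')=\frac1T\int_0^Tff'\,\dd t-\frac1{T^2}\int_0^Tf\,\dd t\int_0^Tf'\,\dd t,\\
r_{\alpha\beta}=\cov(m_\alpha,m_\beta),\qquad
c_{\alpha\beta}=\frac1{N^2}\sum_{i\in\alpha,\,j\in\beta,\,i\ne j}\cov(n_i,n_j).
\end{gather*}
The notation $f_{N,T}\rightsquigarrow f$ means that
$\lim_{T\to\infty}\limsup_{N\to\infty}\PP(|f_{N,T}-f|>\epsilon)=0$ for all
$\epsilon>0$. Probabilities refer to graph, clocks and coins together.

In the proofs $T$ is fixed, $N$ is large, and $L=\log N$. Constants $c,C>0$ may
change from line to line and depend on $T$ and the parameters. An event holds
\emph{with overwhelming probability} (w.o.p.) if it fails with probability
$O(N^{-k})$ for every $k$. For an update $e$, let $t_e$ be its time and $l_e$
its rank among the updates of the same neuron. W.o.p.,
\begin{equation}\label{clock}
\max_{t_e\le T}l_e\le L,\qquad
\sum_{e:\,t_e\in I}4^{l_e}\le CN(|I|+N^{-2/3})\quad
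\text{for all intervals }I\subset[0,T].
\end{equation}
The first bound is a Poisson tail estimate. The second follows from Rosenthal's
moment inequality, applied to a grid of intervals of length $N^{-2/3}$.

\subsection{Mean-field solution for the autocorrelation}

For a nonnegative vector $d=(d_\beta)$ define $\psi_X(d)=v_X$ and, for local
$\alpha$,
\[
\eta_\alpha(d)=\frac{p(1-p)}{\bar\sigma_\alpha^2}\sum_\beta J_{\alpha\beta}^2d_\beta,
\qquad
\psi_\alpha(d)=\frac1{2\pi}\int_0^{\arccos(1-\min(\eta_\alpha(d),3/2))}
e^{-z_\alpha^2/(1+\cos x)}\,\dd x .
\]
If $\eta_\alpha\le3/2$, then $2\psi_\alpha$ is the probability that two normal
variables with mean $z_\alpha$, variance one and correlation $1-\eta_\alpha$
have different signs. This follows by differentiating in the correlation. Since
$\eta_\alpha(v)\le1$, we have $\psi(v)\le v$. The function $\psi$ is bounded,
nondecreasing and H\"older continuous with exponent $1/2$. Also
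$\psi_\alpha(d)\ge c\min(1,\min_\beta d_\beta)^{1/2}$.

The integrand is nonincreasing, so at $\eta_\alpha=1-\cos\phi$ we have
$\dd\log\psi_\alpha/\dd\log\eta_\alpha\le\tan(\phi/2)/\phi$. This is at most
$5/6$ for $\phi\le2\pi/3$, and at most $2/\pi$ for $\phi\le\pi/2$. Hence, for
$\lambda\ge1$,
\begin{equation}\label{hom}
\psi(\lambda d)\le\lambda^{5/6}\psi(d),\qquad\text{and}\qquad
\psi(\lambda d)\le\lambda^{2/\pi}\psi(d)\quad\text{if }\lambda d\le v .
\end{equation}

Let $2d_\alpha(s,t)$ stand for the probability that a neuron is in different
states at times $s\le t$. Conditioning on its last updates before $s$ and $t$
suggests the equation $d=\cT d$, where
\begin{equation}\label{T}
(\cT d)(s,t)=\int_s^te^{-(t-t')}\Big[e^{-s}v+\int_0^se^{-(s-s')}
\psi(d(s',t'))\,\dd s'\Big]\dd t' .
\end{equation}
Its stationary version is
\[
(\cT^\infty d)(\tau)=\int_0^\tau e^{-(\tau-y)}
\Big[\int_0^\infty e^{-x}\psi(d(x+y))\,\dd x\Big]\dd y .
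\]
These are the mean-field equations of \cite{CS,vVS}. Let $\cK$ be the set of
measurable functions whose components lie between positive multiples of
$1-e^{-\tau}$, with $\tau=t-s$. It is complete in Thompson's metric
$\dist(d,d')=\sup_{\beta,\tau>0}|\log(d_\beta/d'_\beta)|$ \cite{Tho}, where the
supremum includes $s$ for functions of two times.

\begin{lemma}\label{Lmf}
The maps $\cT$ and $\cT^\infty$ contract $\cK$ by the factor $5/6$. Their fixed
points $d$ and $d^\infty$ are continuous and at most $v(1-e^{-\tau})$. As
$s\to\infty$, $d(s,s+\tau)\to d^\infty(\tau)$ uniformly in $\tau$. The function
$d^\infty$ solves $d^\infty-\ddot d^\infty=\psi(d^\infty)$ and increases from
$0$ to the unique positive solution $a$ of $a=\psi(a)$. Moreover,
\begin{equation}\label{nu}
\nu(t):=2e^{-t}v+2\int_0^te^{-(t-s)}\psi(d(s,t))\,\dd s
\ \longrightarrow\ \nu:=2\dot d^\infty(0)\qquad(t\to\infty).
\end{equation}
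We have $\nu_X=2a_X=2v_X$ and, for each local population,
\begin{equation}\label{chi}
\chi_0\le\frac{\nu_\alpha}{2a_\alpha}<1,\qquad
\chi_0=\sqrt{\frac{\pi-2}{\pi+2}}>0.47 .
\end{equation}
\end{lemma}

\begin{proof}
For $d\in\cK$, the bounds on $\psi$ show that the square brackets in $\cT d$
and $\cT^\infty d$ lie between positive constants. So $\cK$ is preserved, and
monotonicity with \eqref{hom} gives the contraction. The closed condition
$d\le v(1-e^{-\tau})$ is preserved by both maps, and monotonicity in $\tau$ is
preserved by $\cT^\infty$. The fixed points inherit these properties, and are
continuous because they are given by integrals of bounded functions.
Differentiation gives the differential equation, and $\tau\to\infty$ gives
$a=\psi(a)$. The positive solution is unique by \eqref{hom}.

Let $\lambda(s_0)<\infty$ be the distance between $d(s,s+\cdot)$ and $d^\infty$,
maximized over $s\ge s_0$. For $s\ge s_0$ the two square brackets agree up to a
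factor $e^{\pm5\lambda(s_0)/6}$ and an additive error $O(e^{-(s-s_0)})$. Thus
$\lambda(\infty)\le\frac56\lambda(\infty)$, and $\lambda(\infty)=0$. This proves
the convergence of $d$, and \eqref{nu} follows with
$\nu=2\int_0^\infty e^{-x}\psi(d^\infty(x))\,\dd x$. For local $\alpha$, the
function $\psi_\alpha(d^\infty(x))$ is at most $a_\alpha$ and vanishes at
$x=0$. Hence $\nu_\alpha<2a_\alpha$.

For the lower bound let $f$ solve $f(0)=0$ and
$\dot f=(2\int_f^1(x^{2/\pi}-x)\,\dd x)^{1/2}$. It increases to $1$ and
satisfies $f-\ddot f=f^{2/\pi}$ and $\dot f(0)=\chi_0$. The operator
$\cT^\infty$ consists of $\psi$ followed by the inverse of $1-\partial_\tau^2$
on bounded functions that vanish at $0$. By \eqref{hom},
$\psi(af)\ge af^{2/\pi}$, so $\cT^\infty(af)\ge af$. Iteration gives
$d^\infty\ge af$, and hence $\nu\ge2a\chi_0$.
\end{proof}

For fixed in-degree, $\psi(v)=v$ and so $a=v$. We extend $d$ symmetrically to
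$s>t$.

The \emph{limit neuron} $n_\alpha^*$ starts from a Bernoulli$(\bm_\alpha)$ state
and has a Poisson clock. At an update at time $t$ it takes the value
$1\{h_\alpha^*(t)\ge0\}$. Here $h^*_\alpha$ is an independent Gaussian process
with mean $\bar\sigma_\alpha z_\alpha$ and covariance
$\bar\sigma_\alpha^2(1-\eta_\alpha(d(s,t)))$. The neuron $n_X^*$ uses
independent coins. Then $\PP(n^*_\beta(s)\ne n^*_\beta(t))=2d_\beta(s,t)$, and
\begin{equation}\label{gram}
\operatorname{Cov}(h^*_\alpha(s),h^*_\alpha(t))=p(1-p)\sum_\beta J_{\alpha\beta}^2\,
\EE\big[(n^*_\beta(s)-\iota\bm_\beta)(n^*_\beta(t)-\iota\bm_\beta)\big].
\end{equation}
To see that the prescribed covariance is positive semidefinite, start from
neurons that all use independent coins. Drive new neurons by the field
\eqref{gram} of the old ones, and repeat. This realizes the iterates of $\cT$,
and positive semidefiniteness passes to the limit.

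\begin{lemma}\label{Lpat}
Let $0=t_0<t_1<\dots<t_l\le T$ have gaps at least $\gamma\in(0,1]$. Each binary
pattern of $(n^*_\beta(t_1),\dots,n^*_\beta(t_l))$ has probability at least
$(c\gamma^2/l)^l$.
\end{lemma}

\begin{proof}
With probability $e^{-T}(\gamma/2)^l$ there is one update $s_k$ in each
interval $[t_k-\gamma/2,t_k]$ and no other update. This settles $\beta=X$. For
a local population consider the Gaussian vector with entries $h^*(s_1)$ and
$(h^*(s_{k+1})-h^*(s_k))/\sqrt{s_{k+1}-s_k}$. Its means and variances are
bounded.

Take a linear combination of the entries with coefficients
$\lambda_0,\dots,\lambda_{l-1}$, and compute its variance from \eqref{gram},
keeping one population that projects to the neuron. The constant path $1$ has
positive probability and contributes at least $c\lambda_0^2$. The paths with a
single upward flip have a density bounded below in the flip time, and
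contribute at least $c\sum_{k\ge1}\lambda_k^2-C\lambda_0^2$. So the smallest
eigenvalue of the covariance matrix is at least $c$. By Hadamard's inequality
the density is then at least $e^{-Cl}$ on $[-4,4]^l$. The values
$h^*(s_k)=\pm\sqrt\gamma$, with any signs, correspond to a point of $[-3,3]^l$.
The signs do not change in a cube of side $c\sqrt\gamma/l$ around that point.
\end{proof}

\subsection{Equations of motion for the population activity}

Let $\bar F_\alpha=N^{-1}\sum_{i\in\alpha}F_i(n(t))$ and $\bar F_X=\bm_X$. Given
the graph, the network is a Markov process, and
\[
\dd m_\beta=(\bar F_\beta-m_\beta)\,\dd t+\dd M_\beta .
\]
The martingales $M_\beta$ have jumps $\pm1/N$, no common jumps, and predictable
variation $N^{-1}\int\rho_\beta\,\dd t$. Here $\rho_\beta\le1$ is the mean flip
rate. For a local population it is the fraction of neurons with
$n_i(t)\ne F_i(n(t))$. Let $\Delta_\beta=\bar F_\beta-G_\beta(n(t))$, and define
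the \emph{population noise} $\xi^N$ by
\begin{equation}\label{closed}
m_\beta(t)=e^{-t}m_\beta(0)+\int_0^te^{-(t-s)}G_\beta(n(s))\,\dd s
+\frac{\xi^N_\beta(t)}{\sqrt N}.
\end{equation}
Equivalently,
\begin{equation}\label{xi}
\xi^N_\beta(t)=\sqrt N\int_0^te^{-(t-s)}\big(\Delta_\beta\,\dd s+\dd M_\beta\big).
\end{equation}

Let $Y=\mu-\bar\sigma z$. Populations in one class have the same gain. By
\eqref{closed}, their differences, and also $m_X-\bm_X$, are
$O(N^{-1/2}(1+|\xi^N|))$. The remaining directions are determined by
$pJ(m(t)-m(0))=N^{-1/2}(Y(t)-Y(0))$. Therefore
\begin{equation}\label{mb}
|m(t)-\bm|\le CN^{-1/2}\big(1+|\xi^N(t)|+|Y(t)|\big).
\end{equation}
Fix $\epsilon_0>0$ so small that all $\sigma_\alpha$ are bounded below when
$|m-\bm|\le\epsilon_0$. In this region \eqref{BE} gives
$\bar F_\alpha-m_\alpha=S_\alpha Y_\alpha+O(\mathcal E)$ and
$\bar F_X-m_X=O(\mathcal E)$, with
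$\mathcal E=|Y|^2+|m-\bm|+|\Delta|+N^{-1/2}$. Since $\dd Y=\sqrt NpJ\,\dd m$,
variation of constants and (A2) yield, while the network stays in the region,
\begin{equation}\label{Yeq}
|Y(t)-Z(t)|\le CN^{-1/2}+C\sqrt N\int_0^te^{-c\sqrt N(t-s)}\mathcal E(s)\,\dd s ,
\end{equation}
where
\[
Z(t)=\sqrt N\int_0^te^{\sqrt NW(t-s)}pJ\,\dd M(s).
\]
For fixed $t$, this martingale integral has jumps and predictable variation
$O(N^{-1/2})$. Freedman's inequality \cite{Fre} gives $|Z|\le N^{-1/4}L$
w.o.p.\ at all multiples of $N^{-2/3}$. Between them, \eqref{clock} bounds the
total variation of $M$ by $CN^{-2/3}$. The same argument applies to $M$ itself.
Thus
\begin{equation}\label{Zb}
\sup_t\EE|Z(t)|^2\le CN^{-1/2},\qquad\text{and w.o.p.}\quad
\sup_t\big(|Z(t)|+|M(t)|\big)\le CN^{-1/6}.
\end{equation}

\subsection{Self-averaging of the activity}

\begin{lemma}\label{Lg}
Let $n^1,\dots,n^k$ be deterministic states with $|m(n^j)-\bm|\le\epsilon_0$.
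The probability of any pattern of $(F_i(n^j))_{j\le k}$ is within
$Ck^3N^{-1/8}$ of that of the same sign pattern for a Gaussian vector with
means $\mu_\alpha(n^j)$ and covariances $Q_\alpha(n^j,n^{j'})$. The Gaussian
probability changes by at most $Ck^2\epsilon^{1/3}$ if means and covariances
change by at most $\epsilon\le1$.
\end{lemma}

\begin{proof}
Bound each of the $k$ indicators from above and below by smooth steps of width
$\zeta$. Under the Gaussian law this costs $Ck\zeta$. For $\iota=0$,
Lindeberg's replacement costs $Ck^3\zeta^{-3}N^{-1/2}$. For $\iota=1$, write
the input as
$\mu_\alpha(n)+N^{-1/2}\sum_\beta J_{\alpha\beta}\sum_{j\in\beta}\omega_{ij}(n_j-m_\beta(n))$.
The row can be obtained from a Bernoulli row by adding or removing uniformly
chosen entries, $O(\sqrt N)$ of them in expectation. The altered set is
exchangeable and $n_j-m_\beta$ sums to zero, so the input changes by
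$O(N^{-1/4})$ in $L^2$. This costs a further $Ck\zeta^{-1}N^{-1/4}$. Take
$\zeta=N^{-1/8}$. Interpolating between two Gaussian laws costs
$Ck^2\zeta^{-2}\epsilon$, and $\zeta=\epsilon^{1/3}$ gives the second claim.
\end{proof}

Condition on clocks that satisfy \eqref{clock}, and fix $u\le T$. Let neuron
$i$ have $k_i$ updates in $[0,u]$. Its \emph{record} $x_i\in\{0,1\}^{k_i+1}$
lists their outcomes, followed by $F_i(n(u))$, or by an extra coin if $i\in X$.
Any collection $x=(x_i)$ determines a path of the network on $[0,u]$. Call $x$
\emph{admissible} if $|m-\bm|\le\epsilon_0$ along this path. Let
$\pi_i(\cdot\,|\,x)$ be the law of the record that a freshly drawn row would
produce along this path. Let $\tilde\pi_i(\cdot\,|\,x)$ be its Gaussian version
from Lemma~\ref{Lg}. For external neurons both are the law of the coins.

\begin{lemma}\label{Ldec}
Let $f_i$ be functions of $x_i$ with values in $[0,1]$, which may depend on the
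clocks. With conditional probability at least $1-e^{-\sqrt N}$, the actual
record $x$ is either inadmissible or satisfies
$|\sum_i(f_i(x_i)-\tilde\pi_i(f_i\,|\,x))|\le N^{1-c}$.
\end{lemma}

\begin{proof}
By induction over the updates, the record equals $x$ exactly when every row
produces $x_i$ along the path of $x$. The rows are independent, so
$\PP(x)=\prod_i\pi_i(x_i\,|\,x)$.

Say that two admissible records have the same type if their activities agree at
all multiples of $N^{-2/3}$, and their overlaps $\sum_{j\in\beta}n_j(s)n_j(t)$
agree at all pairs of multiples of $N^{-1/3}$. There are at most
$\exp(CN^{2/3}L)$ types. Within a type, $\mu$ and $Q$ vary by $O(N^{-1/6})$, by
\eqref{clock}. Choose a representative $\bar x$ of a type and put
$\epsilon=N^{-1/20}$. By Lemma~\ref{Lg}, both $\pi_i(y\,|\,x)$ and
$\tilde\pi_i(y\,|\,x)$ are within $\epsilon$ of $\tilde\pi_i(y\,|\,\bar x)$, for
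all patterns $y$ and all $x$ of that type. For $\lambda=\pm\sqrt\epsilon$,
summing over this type gives
\[
\sum_x\PP(x)\,e^{\lambda\sum_i(f_i(x_i)-\tilde\pi_i(f_i|\bar x))}
\le\prod_i\big(e^{\lambda^2}+3\cdot2^{k_i+1}\epsilon\big)\le e^{CN\epsilon}.
\]
So the probability of this type together with a deviation above
$C'N\sqrt\epsilon$ is at most $e^{-N\epsilon}$, for large $C'$. Sum over the
types. Replacing $\bar x$ by $x$ costs at most $\sum_i2^{k_i+1}\epsilon\le CN\epsilon$.
\end{proof}

\begin{proposition}\label{Plln}
W.o.p.\ the following hold uniformly for times in $[0,T]$.
\begin{itemize}
\item[(a)] $|m(t)-\bm|+|Y(t)|\le N^{-c}$.
\item[(b)] For $l\le L+1$, the fraction of neurons of population $\beta$ that
show a given pattern at $l$ given times is within $N^{-c}$ of the corresponding
probability for $n_\beta^*$.
\item[(c)] $|\rho_\beta(t)-\nu_\beta(t)|\le N^{-c}$.
\end{itemize}
\end{proposition}

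\begin{proof}
Given the clocks, the state is constant between $O(N)$ update times. The
statements thus involve at most $e^{CL^2}$ choices of $u$ and $(f_i)$, and
Lemma~\ref{Ldec} holds for all of them at once.

(a) Stop when $|Y|$ or $|m-\bm|$ first exceeds a small
$\epsilon_1<\epsilon_0/2$. The jumps are $o(1)$, so the records are admissible
up to and including this time. Lemma~\ref{Ldec}, applied to the last entry of
the record, and \eqref{BE} give $|\Delta|\le N^{-c}$. Equations \eqref{xi},
\eqref{mb} and \eqref{Zb} then give $|m-\bm|\le CN^{-c}$. By \eqref{Yeq},
$\sup|Y|\le C\sup|Y|^2+CN^{-c}$. For small $\epsilon_1$ the first term on the
right can be absorbed. Hence the stopping does not occur before $T$.

(b) Let $2d^N_\beta(s,t)$ be the fraction of neurons in $\beta$ with
$n_i(s)\ne n_i(t)$. Stop at the first $t$ for which some
$\eta_\alpha(d^N(s,t))$ exceeds $5/4$. By (a),
\[
Q_\alpha(n(s),n(t))=\bar\sigma_\alpha^2\big(1-\eta_\alpha(d^N(s,t))\big)+O(N^{-c}).
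\]
Apply Lemma~\ref{Ldec} to $f_i=\frac121\{n_i(s)\ne n_i(t)\}$ for $i\in\beta$.
Let $s_i$ and $t_i$ be the last updates of $i$ in $[0,s]$ and $(s,t]$. If there
is no $t_i$, then $f_i=0$. Otherwise, up to $O(N^{-c})$, the value
$\tilde\pi_i(f_i\,|\,x)$ is $\psi_\beta(d^N(s_i,t_i))$ if $s_i$ exists, and
$\frac12[n_i(0)(1-\bm_\beta)+(1-n_i(0))\bm_\beta]$ if it does not.

Cut $[0,T]^2$ into squares of side $N^{-1/6}$. On each of them $\psi(d^N)$
varies by $O(N^{-1/12})$. By Hoeffding's inequality \cite{Hoe}, the fraction of
neurons with $(s_i,t_i)$ in a given square is w.o.p.\ within $N^{-1/2}L$ of its
mean. The same holds for the fraction with a given initial state, with $t_i$
but without $s_i$. By \eqref{clock} it suffices to take $s,t$ on a grid of mesh
$N^{-2/3}$. Averaging over $i$ gives $d^N=\cT d^N+O(N^{-c})$.

Put $\tilde d=\cT d^N$. The first term in the bracket of \eqref{T} shows that
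$\tilde d\ge c(1-e^{-(t-s)})$. H\"older continuity of $\psi$ then gives
$\dist(\tilde d,\cT\tilde d)\le CN^{-c/2}$. The map $\cT$ is causal, so it also
contracts on the stopped time interval, and
$\dist(\tilde d,d)\le6\dist(\tilde d,\cT\tilde d)$. Hence $d^N=d+O(N^{-c})$.
Since $\eta_\alpha(d)\le1$, the stopping does not occur.

The means and covariances that define $\tilde\pi_i$ are now within $N^{-c}$ of
those of $h^*$. For a pattern indicator $f_i$, Lemma~\ref{Lg} lets us replace
them by those of $h^*$. The result depends only on the clock and the initial
state of $i$. Hoeffding's inequality and a union bound over the $e^{O(L^2)}$
tuples of grid times prove (b).

(c) For local populations, repeat the last step with
$f_i=1\{n_i(t)\ne F_i(n(t))\}$. The limit is the expression in \eqref{nu}. For
$X$ the claim follows from (a).
\end{proof}

In particular,
$N^{-1}\sum_{i\in\beta}\cov(n_i,n_i)=T^{-2}\iint d^N_\beta\,\dd s\,\dd t\rightsquigarrow a_\beta$.
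So $a$ is the single-neuron variance, $\nu$ is the flip rate, and
\begin{equation}\label{cr}
N(r_{\alpha\beta}-c_{\alpha\beta})\rightsquigarrow\delta_{\alpha\beta}a_\alpha .
\end{equation}

\subsection{Uncovering the connectivity}

To reach the scale $N^{-1/2}$ we condition on what the dynamics has learned
about the graph. Bolthausen \cite{Bol} introduced such a conditioning for
Gaussian matrices. Here exchangeability takes the place of Gaussian projection.

Let $e$ be an update of a local neuron $i\in\alpha$, and let
$t_1<\dots<t_{l_e}=t_e$ be the update times of $i$ so far. Partition all
neurons $j$ according to their population and their pattern
$(n_j(t_1-),\dots,n_j(t_{l_e}-))$. We call the nonempty parts $U$ the
\emph{blocks} of $e$. At time $t_e$ we reveal the sums
$b_U=\sum_{j\in U}\omega_{ij}$, which determine the outcome of the update. Let
$\cF_t$ be generated by the update times, coins and revealed sums up to time
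$t$. Let $\cF'_t$ contain all clocks in addition.

\begin{lemma}\label{Lpost}
Given $\cF_t$ or $\cF'_t$, the rows of $\omega$ are independent. A row whose
neuron has not been updated has its original law. Any other row is uniform
among the binary vectors with the block sums revealed at its last update.
\end{lemma}

\begin{proof}
Fix the clocks, the coins and a possible history of revealed sums. It
determines the path and hence all blocks. The history occurs exactly when each
row has the listed sums over these deterministic blocks. This is a product
condition on the rows. The blocks of a neuron are successively refined, and the
law of a row is invariant under permutations within populations.
\end{proof}

A \emph{count vector} for $e$ is a list of integers $0\le q_U\le|U|$. Its
\emph{totals} are the sums $\sum_{U\subset\beta}q_U$. They determine a mean
input, which we denote by $\mu_\alpha(q)$. A state $n$ defines the count vector
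$q_e(n)=(\sum_{j\in U}n_j)_U$. Given $q$ and $b$, draw independently for each
block a hypergeometric variable with population $|U|$, $b_U$ successes and
sample size $q_U$. Let $B_\beta$ be their sum over $U\subset\beta$, and put
\[
P_e(q;b)=\PP\Big(N^{-1/2}\sum_\beta J_{\alpha\beta}B_\beta\ge\theta_\alpha\Big),
\qquad \delta_e(q)=P_e(q;b)-\EE_eP_e(q;\cdot).
\]
In $\delta_e$, the vector $b$ consists of the sums actually revealed. The
symbol $\EE_e$ denotes integration over their conditional law just before $e$,
with $q$ held fixed.

By Lemma~\ref{Lpost}, $P_e(q_e(n);b)$ is the conditional probability that
$F_i(n)=1$ after $e$, and $\delta_e(q_e(n))$ is the jump of this probability at
$e$. This holds for every state $n$, so we may sum the jumps and insert
$n=n(u)$. With $\kappa_i(u)=\EE[F_i(n(u))\,|\,\cF_u]$ we obtain the exact
identity
\begin{equation}\label{tele}
\kappa_i(u)-G_\alpha(n(u))=\sum_{e\text{ of }i,\ t_e\le u}\delta_e\big(q_e(n(u))\big).
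\end{equation}
The summands are not martingale increments, because $n(u)$ lies in their
future.

Identify $q$ with the array of masses $(q_U,|U|-q_U)_U$. For two nonnegative
arrays let $D$ be the Euclidean distance between their entrywise square roots.

\begin{lemma}\label{Llip}
Suppose that $\sum_U(b_U-p|U|)^2/|U|\le\Lambda^2$ with $\Lambda\ge1$. Suppose
that under $q$ every $B_\beta$ has standard deviation at least $s\ge1$. For any
count vector $q'$, with $D=D(q,q')$,
\begin{equation}\label{lip1}
|P_e(q;b)-P_e(q';b)|\le\frac Cs\Big(\Lambda D+\sqrt N|\mu_\alpha(q)-\mu_\alpha(q')|+1\Big).
\end{equation}
If $q$ and $q'$ have the same totals, then
\begin{equation}\label{lip2}
|P_e(q;b)-P_e(q';b)|\le C\big(\Lambda D/s+s^{-2}\big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $D\le s/4$. A block of size $k\ge2$, with entries $q_U,b_U$,
contributes the mean $q_Ub_U/k$, the variance $s_U^2$ and the third cumulant
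$s_U^2o_U$, where
\[
s_U^2=\frac{q_U(k-q_U)\,b_U(k-b_U)}{k^2(k-1)},\qquad
o_U=\frac{(k-2q_U)(k-2b_U)}{k(k-2)} .
\]
For $k=2$ put $o_U=0$, and for $k=1$ put $s_U=o_U=0$. Let $D_U^2$ be the
contribution of the block to $D^2$. Then
\[
|q_U-q'_U|\le2\sqrt kD_U,\quad|s_U-s'_U|\le\sqrt2D_U,\quad
|o_U-o'_U|\le12D_U/\sqrt k ,
\]
and also $|o_U|\le3$ and $s_U\le\sqrt k$. Let $s_\beta$ be the standard
deviation of $B_\beta$ under $q$. By the Cauchy--Schwarz inequality, passing to
$q'$ changes $\EE B_\beta-p\sum_{U\subset\beta}q_U$ by at most $2\Lambda D$. It
changes $s_\beta$ by at most $\sqrt2D\le s_\beta/2$, and the third cumulant by
at most $CDs_\beta$. Each $B_\beta$ is a sum of independent Bernoulli
variables, so the Berry--Esseen theorem gives \eqref{lip1}.

For \eqref{lip2}, replace the $B_\beta$ one at a time. The event is monotone in
$B_\beta$, so each step costs at most the Kolmogorov distance between the two
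laws. Let $\varphi,\varphi'$ be their characteristic functions. Fourier
inversion on the integers bounds this distance by
$\frac14\int_{-\pi}^\pi|\varphi-\varphi'|\,|t|^{-1}\dd t$. For sums of Bernoulli
variables, $|\varphi|,|\varphi'|\le e^{-cs_\beta^2t^2}$ on $[-\pi,\pi]$. On
$[-1,1]$ their logarithms equal the first three cumulant terms up to
$O(s_\beta^2t^4)$. There we obtain
\[
|\varphi-\varphi'|\le Ce^{-cs_\beta^2t^2}
\big(\Lambda D|t|+Ds_\beta t^2+s_\beta^2t^4\big),
\]
and integration gives \eqref{lip2}.
\end{proof}

\subsection{Removing the dependence on the future}

Fix $u\le T$ and an update $e$ with $t_e\le u$. For a block $U$ with population
$\beta$ and pattern $y$, and for $y'\in\{0,1\}$, define the ideal mass
\[
N\,\PP\big((n^*_\beta(t_1),\dots,n^*_\beta(t_{l_e}))=y,\ n^*_\beta(u)=y'\big).
\]
Among the count vectors with the totals of $n(0)$, let $q^*_{e,u}$ be the one
closest in $D$ to the ideal masses. Ties are always broken by a fixed rule.
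This vector is known before the sums of $e$ are revealed, so
$\delta_e(q^*_{e,u})$ is a martingale increment.

\begin{proposition}\label{Pkey}
Fix a local population $\alpha$. For each $u\le T$, with bounds uniform in $u$,
the differences $\varepsilon_e=\delta_e(q_e(n(u)))-\delta_e(q^*_{e,u})$ satisfy
w.o.p.
\[
\Big|\sum_e\varepsilon_e\Big|\le\frac{\sqrt N}L,\qquad
\sum_e\varepsilon_e^2\le N^{1-c}.
\]
The sums run over the updates in $\alpha$ up to time $u$.
\end{proposition}

\begin{proof}
We condition on the clocks and work with the filtration $\cF'$. Write
$q_e=q_e(n(u))$ and $\tau_e=u-t_e$. The $O(N^{1/3})$ updates with
$\tau_e<N^{-2/3}$ are negligible, because $|\varepsilon_e|\le2$, and we discard
them. For the others, \eqref{clock} and a dyadic decomposition give
\begin{equation}\label{sums}
\sum_e\frac{4^{l_e}}{\tau_e}\le CNL,\qquad
\sum_e\frac1{(N\tau_e)^2}\le CN^{-1/3}.
\end{equation}
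For two count vectors define
\[
V_e(q,q')=(\delta_e(q)-\delta_e(q'))^2+\EE_e(\delta_e(q)-\delta_e(q'))^2 .
\]
Its square root obeys the triangle inequality.

\medskip\noindent\emph{Step 1: the hypotheses of Lemma~\ref{Llip}.}
Call the sums at $e$ typical if $|b_U-p|U||\le l_eL\sqrt{|U|}$ for all blocks.
Suppose that the previous sums of the neuron were typical, or that $l_e=1$.
Each new sum is conditionally hypergeometric or binomial. By Hoeffding's
inequality it is within $L\sqrt{|U|}$ of its conditional mean, except with
probability $2e^{-2L^2}$. So the new sums are typical with conditional
probability at least $1-CNe^{-2L^2}$. W.o.p.\ all revealed sums are typical.
For typical sums we can take $\Lambda^2=C2^{l_e}L^4$.

In each population $\beta$, consider the block with the all-zero pattern. It
contains all initially inactive neurons that are not updated up to $t_e$.
W.o.p.\ at least $cN$ of them are never updated in $[0,T]$. Also w.o.p., at
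least $cN\tau_e$ of them have exactly one update in $[0,T]$, which lies in
$(t_e,u]$. By Lemma~\ref{Lpost}, such a first update activates the neuron with
conditional probability $G_\beta$. This is bounded below on the event of
Proposition~\ref{Plln}(a). By Azuma's inequality, w.o.p.\ at least $cN\tau_e$
neurons of the block are active at time $u$, simultaneously for all $e$. This
block alone gives $\operatorname{Var}B_\beta\ge cN\tau_e$ under $q_e$, for every
typical $b$.

From here on we work on the intersection of these events with that of
Proposition~\ref{Plln}. Lemma~\ref{Llip} applies to the revealed sums, and also
under $\EE_e$ outside a set of probability $N^{-10}$. For every $q'$ with the
totals of $n(u)$ we obtain
\begin{equation}\label{Vb}
V_e(q_e,q')\le CL^4\,2^{l_e}\frac{D(q_e,q')^2}{N\tau_e}+\frac C{(N\tau_e)^2}.
\end{equation}

The square of $D$ is at most the $\ell^1$ distance. By
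Proposition~\ref{Plln}(b), $q_e$ is within $\ell^1$ distance
$C2^{l_e}N^{1-c}$ of the ideal masses. By part (a), changing $CN^{1-c}$ units
gives it the totals of $n(0)$. Hence
$D(q_e,q^*_{e,u})^2\le C2^{l_e}N^{1-c}$, and the two mean inputs differ by
$O(N^{-c})$. Now \eqref{lip1} and \eqref{sums} give, for some
$c_0\in(0,1/2)$,
\begin{equation}\label{V0}
\sum_eV_e(q_e,q^*_{e,u})\le N^{1-c_0}.
\end{equation}
This proves the second assertion.

\medskip\noindent\emph{Step 2: short descriptions of $n(u)$.}
We use Maurey's sampling argument \cite{Pis}, with control variates to gain a
small factor. Put $l_0=\lceil(\log L)^2\rceil$ and
$\vartheta=\exp(-(\log L)^4)$. Call $e$ \emph{recent} if $\tau_e<L^{-12}$. Call
it \emph{regular} if it is not recent, $l_e\le l_0$, and all gaps between
$0,t_1,\dots,t_{l_e}$ are at least $L^{-24}$. Call it \emph{irregular}
otherwise.

For one neuron, the sum of $4^{l_e}$ over the updates that violate the rank or
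gap condition has mean $O(L^{-24})$ and bounded moments of all orders. By
Rosenthal's inequality, w.o.p.
\begin{equation}\label{irr}
\sum_{e\text{ irregular}}\frac{4^{l_e}}{\tau_e}\le CNL^{-12}.
\end{equation}
Let $\Omega$ be the set of neurons updated in $(u-L^{-12},u]$. It is known from
the clocks, and $|\Omega|\le CNL^{-12}$. A \emph{description of size $K$} lists
\begin{itemize}
\item the totals of $n(u)$;
\item for each population, each choice of at most $l_0$ multiples of
$\vartheta$ in $[0,u]$, each pattern at these times and each state at time
$u$, the number of neurons that match;
\item $K$ indices from the whole network and $K$ indices from $\Omega$, with
their states at time $u$.
\end{itemize}
The second item has $\exp(O((\log L)^6))=N^{o(1)}$ entries. For
$K\ge N^{c_0/2}$ there are therefore at most $e^{CKL}$ formally possible
descriptions.

A description provides an estimate of the size of each set
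$\cA=\{j\in U:n_j(u)=y'\}$. The estimate is the positive part of
\begin{equation}\label{est}
|\cA'|+\frac{|\Omega'|}K\sum_{k=1}^K\big(1_{\cA}-1_{\cA'}\big)(j_k).
\end{equation}
Here $j_1,\dots,j_K$ are the listed indices from a set $\Omega'$, and $\cA'$ is
a reference set, chosen as follows.
\begin{itemize}
\item For irregular $e$, $\Omega'$ is the whole network and $\cA'$ is empty.
\item For recent $e$, $\Omega'=\Omega$ and $\cA'=\cA\setminus\Omega$. Outside
$\Omega$ we have $n_j(u)=n_j(t_e-)$, so $\cA'$ is known before $e$.
\item For regular $e$, $\Omega'$ is the whole network. The set $\cA'$ is
defined like $\cA$, with $t_1,\dots,t_{l_e}$ rounded down to multiples of
$\vartheta$. Its size is listed in the description.
\end{itemize}
In each case \eqref{est} can be computed from the description and
$\cF'_{t_e-}$. Let $q^K_e$ be the count vector with the listed totals that is
closest in $D$ to the estimates. For each \emph{fixed} description, whether
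true or not, $q_e^K$ is predictable.

Now take the true description, with independent uniformly random indices. Then
\eqref{est} has mean $|\cA|$ and variance at most
$|\Omega'|\,|\cA\triangle\cA'|/K$. If $\cA$ is nonempty, the mean squared error
of the square root is at most this variance divided by $|\cA|$. If $\cA$ is
empty and $e$ is not regular, the error is zero. The mean squared error is thus
at most $CN/K$ for irregular $e$, and at most $CL^{-12}N/K$ for recent $e$.

For regular $e$, \eqref{clock} gives $|\cA\triangle\cA'|\le Cl_0N\vartheta$.
Lemma~\ref{Lpat} and Proposition~\ref{Plln}(b) give
$|\cA|\ge N\exp(-C(\log L)^3)$. So the bound $CL^{-12}N/K$ holds here as well.

The vector $q_e$ has the listed totals, so $D(q_e,q_e^K)$ is at most twice the
distance from $q_e$ to the estimates. Each update has $O(2^{l_e})$ sets $\cA$.
Insert these bounds into \eqref{Vb} and use \eqref{sums} and \eqref{irr}. The
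average over the indices, and hence some choice of them, satisfies
\begin{equation}\label{VK}
\sum_eV_e(q_e,q^K_e)\le CL^{-7}\frac NK\qquad(N^{c_0/2}\le K\le2N).
\end{equation}

\medskip\noindent\emph{Step 3: chaining.}
Let $K_k=2^k\lceil N^{c_0/2}\rceil$, up to the first value $K_{\max}\ge N$.
Choose a description with \eqref{VK} for each size, and consider the chain
\[
q^*_{e,u},\ q_e^{K_0},\ q_e^{K_1},\ \dots,\ q_e^{K_{\max}} .
\]
By \eqref{V0} and \eqref{VK}, the link that ends at size $K$ has
$\sum_eV_e\le C_1L^{-7}N/K$.

For a fixed pair of descriptions, $\sum_e(\delta_e(q'_e)-\delta_e(q''_e))$ is a
martingale, and $\sum_eV_e$ is the sum of its quadratic and predictable
variations. Any square-integrable martingale $\mathcal M$ started at zero
satisfies \cite[Theorem 2.1]{BT}
\[
\PP\big(|\mathcal M|\ge x,\ [\mathcal M]+\langle\mathcal M\rangle\le y\big)
\le2e^{-x^2/2y}.
\]
Take $y=C_1L^{-7}N/K$ and $x=C_2\sqrt NL^{-3}$. The bound is
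$2\exp(-C_2^2KL/2C_1)$, and for large $C_2$ it outweighs the $e^{CKL}$ possible
pairs. So w.o.p.\ each of the $O(L)$ links contributes at most
$C_2\sqrt NL^{-3}$, whichever descriptions were chosen. The remaining
difference between $q_e^{K_{\max}}$ and $q_e$ contributes at most
$C\sqrt NL^{-7/2}$, by \eqref{VK} and the Cauchy--Schwarz inequality. The total
is $O(\sqrt NL^{-2})$.
\end{proof}

\section{Results}

All statements assume (A1)--(A3). We use the following form of the martingale
central limit theorem \cite[Ch.~VIII]{JS}. Suppose that martingales start at
zero and have jumps bounded by constants that tend to zero. If their terminal
quadratic, or predictable, variations converge in probability to a constant,
then their terminal values converge to the centered normal law with that
variance.

\subsection{Populations inject noise with the single-neuron autocovariance}

Equation \eqref{closed} involves only the population activities and $\xi^N$,
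because the gain depends only on $m$. Our first theorem identifies the noise
and so closes the equation.

\begin{theorem}\label{T1}
As $N\to\infty$, $\xi^N$ converges in law in the Skorokhod space on $[0,T]$.
The limit has independent, continuous, centered Gaussian components $\xi_\beta$
with covariance
\[
\Gamma_\beta(s,t)=v_\beta-d_\beta(s,t)-v_\beta e^{-s-t}.
\]
Moreover, $\cov(\xi^N_\alpha,\xi^N_\beta)\rightsquigarrow\delta_{\alpha\beta}a_\alpha$.
\end{theorem}

The function $\Gamma_\beta$ is the autocovariance of the limit neuron, given
its initial state. The averaged cross-correlations, the graph and the feedback
leave no other trace in the noise.

\begin{proof}
The sums in Proposition~\ref{Pkey} are bounded by multiples of the number of
updates. Its estimates therefore also hold in mean square, up to constants. The
martingale $\sum_e\delta_e(q^*_{e,u})$ has second moment $O(N)$. By
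Lemma~\ref{Lpost}, the variables $F_i(n(u))-\kappa_i(u)$ are centered and
independent given $\cF_u$. With \eqref{tele} and \eqref{xi} this gives
\begin{equation}\label{L2}
\sup_u\EE|\Delta(u)|^2\le C/N,\qquad\sup_t\EE|\xi^N(t)|^2\le C .
\end{equation}
In $\dd\xi^N=(\sqrt N\Delta-\xi^N)\,\dd t+\sqrt N\,\dd M$ the drift is thus
bounded in $L^2$. The martingale has vanishing jumps, and its predictable
variation has bounded density. Aldous' criterion gives tightness, and all limit
points are continuous.

We have $\xi^N_\beta=N^{-1/2}\sum_{i\in\beta}\Theta_i$, where
\begin{align*}
\Theta_i(t)&=n_i(t)-e^{-t}n_i(0)-\int_0^te^{-(t-u)}G_\beta(n(u))\,\dd u\\
&=\int_0^te^{-(t-u)}\big[\dd\mathcal N_i(u)+(\kappa_i(u)-G_\beta(n(u)))\,\dd u\big].
\end{align*}
Here $\mathcal N_i=n_i-n_i(0)-\int(\kappa_i-n_i)\,\dd u$ is an
$\cF$-martingale, and $\kappa_i=\bm_X$ for external neurons. Replace $q_e(n(u))$
by $q^*_{e,u}$ in \eqref{tele}. This turns $\Theta_i$ into
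\[
\Theta^*_i(t)=\int_0^te^{-(t-u)}\dd\mathcal N_i(u)
+\sum_{e\text{ of }i,\ t_e\le t}\ \int_{t_e}^te^{-(t-u)}\delta_e(q^*_{e,u})\,\dd u ,
\]
where the sum is absent for external neurons. By Proposition~\ref{Pkey} and
$l_e\le L$,
\begin{equation}\label{repl}
\frac1N\,\EE\Big|\sum_{i\in\beta}(\Theta_i-\Theta_i^*)(t)\Big|^2\to0,\qquad
\frac1N\sum_{i\in\beta}\EE\,|(\Theta_i-\Theta_i^*)(t)|^2\to0 .
\end{equation}

For fixed $t$, $\Theta_i^*(t)$ is the terminal value of an $\cF$-martingale
that jumps only at the updates of $i$. Its jumps are bounded, and its total
variation has bounded moments. The same is true of any combination
$\Upsilon_i(T)=\sum_k\lambda_{\beta k}\Theta^*_i(t_k)$ for $i\in\beta$. Different
$\Upsilon_i$ have no common jumps. Hence the quadratic variation of
$\sum_i\Upsilon_i$ is $\sum_i[\Upsilon_i]$, and the martingales
$\Upsilon_i^2-[\Upsilon_i]$ are orthogonal with bounded second moments. It
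follows that
\[
\Big[N^{-1/2}\sum_i\Upsilon_i\Big]_T=\frac1N\sum_i\Upsilon_i(T)^2+o(1)
\]
in probability.

By Proposition~\ref{Plln}(a),
$\Theta_i(t)=n_i(t)-\bm_\beta-e^{-t}(n_i(0)-\bm_\beta)+o(1)$ uniformly in $i$.
By part (b) and $d(0,t)=v(1-e^{-t})$, we get
$N^{-1}\sum_{i\in\beta}\Theta_i(s)\Theta_i(t)\to\Gamma_\beta(s,t)$. With
\eqref{repl}, the quadratic variation converges to
$\sum_{\beta,k,k'}\lambda_{\beta k}\lambda_{\beta k'}\Gamma_\beta(t_k,t_{k'})$.
The martingale central limit theorem and \eqref{repl} now identify all
finite-dimensional limits.

Finally, $\cov(\xi^N_\alpha,\xi^N_\beta)$ converges in law to
$\cov(\xi_\alpha,\xi_\beta)$. By Lemma~\ref{Lmf},
$\Gamma_\beta(s,t)\to v_\beta-a_\beta$ as $\min(s,t)$ and $|t-s|$ tend to
infinity, while $\Gamma_\beta(t,t)\to v_\beta$. So the mean of
$\cov(\xi_\alpha,\xi_\beta)$ tends to $\delta_{\alpha\beta}a_\alpha$. Subtracting
the time average removes the constant $v_\beta-a_\beta$ from the covariance
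kernel, and the mean square of the remainder over $[0,T]^2$ tends to zero. By
Wick's formula, the variance of $\cov(\xi_\alpha,\xi_\beta)$ tends to zero.
\end{proof}

\subsection{The flip rate sets the residual input correlations}

In \cite{HTD} the averaged covariance of the inputs to two neurons is split
into a shared part and a part due to correlated afferents, each of order one.
Their sum is the variance of the mean input $\mu$. The next theorem gives the
exact size of what remains after they cancel.

\begin{theorem}\label{T2}
For $t>0$, the process $s\mapsto N^{1/4}Y(t+s/\sqrt N)$ converges in
finite-dimensional distributions to the stationary Ornstein--Uhlenbeck process
\[
\dd\hat Y=W\hat Y\,\dd s+pJ\diag(\nu(t))^{1/2}\,\dd\mathcal B ,
\]
where $\mathcal B$ is a standard Brownian motion. Moreover,
$\sqrt N\cov(\mu,\mu)\rightsquigarrow\Sigma$, where $\Sigma$ is the unique
solution of
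\begin{equation}\label{lyap}
W\Sigma+\Sigma W^{\mathsf T}+p^2J\diag(\nu)J^{\mathsf T}=0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\|\cdot\|$ denote the supremum over $t\le T$ of the $L^2$ norm. We have
$|Y|\le N^{-c}$ w.o.p., and always $|Y|+|Z|\le N^C$. So \eqref{mb}, \eqref{Yeq}
and \eqref{L2} give
\[
\|Y-Z\|\le CN^{-c}\|Y\|+CN^{-1/2}.
\]
With \eqref{Zb} it follows that $\|Y\|=O(N^{-1/4})$ and
$\|Y-Z\|=o(N^{-1/4})$. We may thus replace $Y$ by $Z$ in both claims.

The rescaled process $N^{1/4}Z(t+s/\sqrt N)$ is the integral of
$e^{W(s-s')}pJ$ against the increments of $N^{3/4}M(t+s'/\sqrt N)$. These have
jumps $N^{-1/4}$ and predictable variation $\rho_\beta(t+s'/\sqrt N)\,\dd s'$.
Proposition~\ref{Plln}(c), the continuity of $\nu(t)$ and the exponential decay
of the kernel give convergence of all variations. The martingale central limit
theorem proves the first claim.

It\^o's formula gives
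\[
ZZ^{\mathsf T}(T)=\sqrt N\int_0^T(WZZ^{\mathsf T}+ZZ^{\mathsf T}W^{\mathsf T})\,\dd t
+p^2J\diag(N[M_\beta]_T)J^{\mathsf T}+\text{martingale}.
\]
The left side and the martingale tend to zero in probability, by \eqref{Zb}.
Also $N[M_\beta]_T\to\int_0^T\nu_\beta(t)\,\dd t$. The Lyapunov map is
invertible by (A2). So $\sqrt NT^{-1}\int_0^TZZ^{\mathsf T}\dd t$ converges to the
solution of \eqref{lyap} with $\nu$ replaced by the time average of $\nu(t)$.
The time average of $Z$ is negligible, because
$\sqrt NW\int_0^TZ\,\dd t=Z(T)-\sqrt NpJM(T)$ is bounded in $L^2$. Now let
$T\to\infty$ and use \eqref{nu}.
\end{proof}

\subsection{Inhomogeneous connectivity}

Let all classes be singletons. The local part $J_0$ of $J$ is then invertible.
Put $A=-J_0^{-1}J_{\cdot X}$ and $w=\diag(S)\,pJ_0$, so that the effective
coupling among the local populations is $\hat w=\sqrt Nw$. In this subsection
$m$, $r$, $a$ and $\nu$ refer to the local populations. The network of
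\cite{Ren}, as studied in \cite{HTD}, is an example. It has
$J_0=\left(\begin{smallmatrix}5&-10\\5&-9\end{smallmatrix}\right)$,
$J_{\cdot X}=(5,4)^{\mathsf T}$ and equal activities. Then $S_I>S_E$, so $W$ has
negative trace and positive determinant.

\begin{theorem}\label{T3}
For singleton classes, $Nr\rightsquigarrow a_XAA^{\mathsf T}$, and the tracking
error satisfies
\begin{gather}
N^{3/2}\cov(m-Am_X,\,m-Am_X)\rightsquigarrow R,\nonumber\\
wR+Rw^{\mathsf T}+\diag(\nu)+2a_XAA^{\mathsf T}=0 .\label{R}
\end{gather}
For constant drive, $N^{3/2}r\rightsquigarrow R$. Let $R^{\rm lin}$ be the limit
of $N^{3/2}r$ that \eqref{lin} predicts in this case, with the same $w$ and
$a$. Then, in the sense of positive definite matrices,
\begin{equation}\label{cmp}
\chi_0R^{\rm lin}\le R<R^{\rm lin}.
\end{equation}
For a single inhibitory population with fixed in-degree, constant drive and
$\bm=1/2$,
\begin{equation}\label{half}
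R=\frac14\sqrt{\frac{(4-\pi)(1-p)}{2p}},\qquad\text{whereas}\qquad
R^{\rm lin}=\frac14\sqrt{\frac{\pi(1-p)}{2p}} .
\end{equation}
\end{theorem}

\begin{proof}
By the definition of $\mu$, we have $m-Am_X=N^{-1/2}(pJ_0)^{-1}(\mu+\theta)$.
Multiply \eqref{lyap} by $(pJ_0)^{-1}$ on the left and by its transpose on the
right. Since $(pJ_0)^{-1}W(pJ_0)=w$ and $\nu_X=2a_X$, this gives \eqref{R}. Next,
$\sqrt N(m_X-\bm_X)=\xi^N_X+O(e^{-t})$. The transient contributes nothing as
$T\to\infty$, so Theorem~\ref{T1} gives $N\cov(m_X,m_X)\rightsquigarrow a_X$. The
limit of $Nr$ follows.

For constant drive, $A=0$ and
\[
R=\int_0^\infty e^{wt}\diag(\nu)\,e^{w^{\mathsf T}t}\,\dd t .
\]
Equation \eqref{lin} gives the same integral with $2a$ in place of $\nu$. So
\eqref{cmp} follows from \eqref{chi}.

In the example, $a=1/4$, $|w|=\sqrt{2p/(\pi(1-p))}$ and
$\psi(d)=\arccos(1-4d)/2\pi$. Multiplying the differential equation for
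$d^\infty$ by $\dot d^\infty$ and integrating gives
\[
(\nu/2)^2=2\int_0^{1/4}(\psi(x)-x)\,\dd x=\frac1{4\pi}-\frac1{16}.
\]
Now use $R=\nu/2|w|$ and $R^{\rm lin}=a/|w|$.
\end{proof}

\subsection{Homogeneous connectivity}

Let $E$ and $I$ form one class, with $J_{\alpha E}=J_{\alpha X}=J_+>0$ and
$J_{\alpha I}=-gJ_+$. Then $W=pJ_+(1-g)S$, and (A2) says that $g>1$. By
uniqueness in Lemma~\ref{Lmf}, $a_E=a_I$, and we denote this value by $a$.

\begin{theorem}\label{T4}
For homogeneous connectivity with $g>1$,
\[
N\begin{pmatrix}c_{EE}\\c_{EI}\\c_{II}\end{pmatrix}\rightsquigarrow
\frac a{(g-1)^2}\begin{pmatrix}g^2+2g-1\\2g\\1+2g-g^2\end{pmatrix}
+\frac{a_X}{(g-1)^2}\begin{pmatrix}1\\1\\1\end{pmatrix}.
\]
In particular, $N(c_{EE}-c_{EI})$ and $N(c_{EI}-c_{II})$ both tend to
$a(g+1)/(g-1)>0$. The variance of the tracking error $m_E-m_X/(g-1)$,
multiplied by $N$, tends to $2g^2a/(g-1)^2>0$ in the same sense.
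\end{theorem}

\begin{proof}
Since $G_E=G_I$, equation \eqref{closed} gives
$\sqrt N(m_E-m_I)=\xi^N_E-\xi^N_I+O(e^{-t})$. By Theorem~\ref{T2},
$\sqrt N(m_E-gm_I+m_X)$ is constant up to a term of vanishing temporal
variance. Solving for $m_E$ and $m_I$ gives
\begin{align*}
\sqrt N(g-1)\,m_E&=g(\xi^N_E-\xi^N_I)+\xi^N_X,\\
\sqrt N(g-1)\,m_I&=(\xi^N_E-\xi^N_I)+\xi^N_X,
\end{align*}
up to constants and terms whose temporal variance $\rightsquigarrow0$. By
Theorem~\ref{T1}, $N(g-1)^2(r_{EE},r_{EI},r_{II})$ tends to
$(2g^2a+a_X,\,2ga+a_X,\,2a+a_X)$. Now use \eqref{cr}. The first of the two
displayed equations also gives the tracking error.
\end{proof}

The intrinsic part is the one predicted in \cite{HTD}. The external offset is
printed there with the factor $1/(g-1)$. The linear system in that paper gives
$1/(g-1)^2$, as here, and the two agree at the value $g=2$ used in its figures.

\section{Discussion}

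We have derived the averaged correlations of dense balanced binary networks
from their microscopic dynamics. The results support the mechanism proposed in
\cite{Tet,HTD}. Stable feedback reduces the input correlations to order
$N^{-1/2}$, both when the network tracks its input (Theorem~\ref{T3}) and when
it does not (Theorem~\ref{T4}). In the homogeneous network, the differences
between cell types come entirely from the noise of the local populations.

The results also explain when \eqref{lin} is accurate. That equation treats the
population noise as if its autocovariance were $ae^{-|\tau|}$. By
Theorem~\ref{T1}, the time-dependent part of the true autocovariance is
$a-d^\infty(|\tau|)$. The two functions have the same value at zero lag but
different slopes. A mode without feedback inherits the noise unchanged, so its
variance is given by the value. A mode with feedback of strength $\sqrt N$
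forgets everything older than $N^{-1/2}$, so its variance is given by the
slope. The mode without feedback also decays more slowly than the update time
alone would suggest, since $\psi(d^\infty)\le a$ implies
$a-d^\infty(\tau)\ge ae^{-\tau}$, strictly so for local populations and
$\tau>0$.

The missing term is easy to locate. In a stationary state, the flip rate of
neuron $i$ is exactly $2\operatorname{Var}(n_i)-2\operatorname{Cov}(F_i,n_i)$. The
second term is of order one. It expresses that the present input resembles the
input at the previous update. Replacing individual covariances by population
averages loses it. Theories for individual pairs \cite{Dah,WM} avoid that
averaging step. At the population level, our results show that one number per
population repairs the suppressed modes. It can be computed from
Lemma~\ref{Lmf}, or measured by counting changes of state.

Several limitations remain. We take $N\to\infty$ before $T\to\infty$ and start
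at the working point. Nothing is claimed about the stationary law of a finite
network, or about the size at which the limits become accurate. The graph is
dense, there are no delays, and only population averages of covariances are
determined. With fluctuating external input and invertible connectivity we
obtain the tracking error at order $N^{-3/2}$, but not its covariance with the
input, which enters $r$ at the same order. Singular mean connectivity is
covered only if it arises from identical inputs. In particular, the case $g=1$,
which \cite{HTD} left open, remains open. There we expect the mean input to
stay random in the limit, so that the deterministic predictor in
Proposition~\ref{Pkey} would have to be replaced by a random one.

\begin{thebibliography}{99}\small
\bibitem{GS} Ginzburg I, Sompolinsky H (1994) Theory of correlations in
stochastic neural networks. Phys Rev E 50:3171.
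\bibitem{Ren} Renart A, de la Rocha J, Bartho P, Hollender L, Parga N, Reyes A,
Harris KD (2010) The asynchronous state in cortical circuits. Science 327:587.
\bibitem{vVS} van Vreeswijk C, Sompolinsky H (1998) Chaotic balanced state in a
model of cortical circuits. Neural Comput 10:1321.
\bibitem{Tet} Tetzlaff T, Helias M, Einevoll GT, Diesmann M (2012)
Decorrelation of neural-network activity by inhibitory feedback. PLoS Comput
Biol 8:e1002596.
\bibitem{HTD} Helias M, Tetzlaff T, Diesmann M (2014) The correlation structure
of local neuronal networks intrinsically results from recurrent dynamics. PLoS
Comput Biol 10:e1003428. arXiv:1304.2149.
\bibitem{Gry} Grytskyy D, Tetzlaff T, Diesmann M, Helias M (2013) A unified
view on weakly correlated recurrent networks. arXiv:1304.7945.
\bibitem{Alb} van Albada SJ, Helias M, Diesmann M (2015) Scalability of
asynchronous networks is limited by one-to-one mapping between effective
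connectivity and correlations. arXiv:1411.4770.
\bibitem{Dar} Darshan R, van Vreeswijk C, Hansel D (2018) How strong are
correlations in strongly recurrent neuronal networks? arXiv:1803.00643.
\bibitem{Dah} Dahmen D, Bos H, Helias M (2016) Correlated fluctuations in
strongly coupled binary networks beyond equilibrium. Phys Rev X 6:031024.
\bibitem{Cla} Clark DG (2026) Linear equivalence of nonlinear recurrent neural
networks. arXiv:2604.23489.
\bibitem{WM} Wakhloo AJ, Mizera S (2026) Connectivity from activity in spiking
neural networks. arXiv:2611.21592.
\bibitem{Lin} Lindner B, Doiron B, Longtin A (2005) Theory of oscillatory
firing induced by spatially correlated noise and delayed inhibitory feedback.
Phys Rev E 72:061919.
\bibitem{Tro} Trousdale J, Hu Y, Shea-Brown E, Josi\'c K (2012) Impact of
network structure and cellular response on spike time correlations. PLoS Comput
Biol 8:e1002408.
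\bibitem{BAG} Ben Arous G, Guionnet A (1995) Large deviations for Langevin spin
glass dynamics. Probab Theory Relat Fields 102:455.
\bibitem{Gru} Grunwald M (1996) Sanov results for Glauber spin-glass dynamics.
Probab Theory Relat Fields 106:187.
\bibitem{Dan} Dandi Y, Gamarnik D, Pernice F, Zdeborov\'a L (2026) Rigorous
asymptotics for first-order algorithms through the dynamical cavity method.
arXiv:2603.14573.
\bibitem{MV} MacLaurin J, Vilanova P (2024) The hydrodynamic limit of neural
networks with balanced excitation and inhibition. arXiv:2412.17273.
\bibitem{QT} Qui\~ninao C, Touboul J (2025) Balanced dynamics in strongly
coupled networks. arXiv:2501.11769.
\bibitem{Coe} Coelho THN, Figueiredo D, Iacobelli G, Ost G, Pinto CC (2026)
First and second order firing statistics of large neuronal networks with
community structure. arXiv:2610.41706.
\bibitem{VM} Vatutin VA, Mikhailov VG (1982) Limit theorems for the number of
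empty cells in an equiprobable scheme for group allocation of particles. Theory
Probab Appl 27:734.
\bibitem{CS} Crisanti A, Sompolinsky H (1988) Dynamics of spin systems with
randomly asymmetric bonds: Ising spins and Glauber dynamics. Phys Rev A
37:4865.
\bibitem{Tho} Thompson AC (1963) On certain contraction mappings in a partially
ordered vector space. Proc Amer Math Soc 14:438.
\bibitem{Fre} Freedman DA (1975) On tail probabilities for martingales. Ann
Probab 3:100.
\bibitem{Hoe} Hoeffding W (1963) Probability inequalities for sums of bounded
random variables. J Amer Statist Assoc 58:13.
\bibitem{Bol} Bolthausen E (2014) An iterative construction of solutions of the
TAP equations for the Sherrington--Kirkpatrick model. Commun Math Phys 325:333.
\bibitem{Pis} Pisier G (1981) Remarques sur un r\'esultat non publi\'e de
B.~Maurey. S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole
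Polytechnique, expos\'e V.
\bibitem{BT} Bercu B, Touati A (2008) Exponential inequalities for
self-normalized martingales with applications. Ann Appl Probab 18:1848.
\bibitem{JS} Jacod J, Shiryaev AN (2003) Limit Theorems for Stochastic
Processes, 2nd ed. Springer.
\end{thebibliography}

\end{document}
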